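# Limits of bandwidth selection for prediction on a finite target sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandwidth selectors for statistical matching and prediction aim at the minimizer of the mean average squared error (MASE) over a target sample. We determine when one data-driven global bandwidth can beat the order of this benchmark. We consider the Nadaraya–Watson estimator with a nonnegative kernel, a fixed number $k$ of target points and $n\to\infty$ source observations. The model is four times differentiable, has nonvanishing leading bias, and has sub-Gaussian errors with bounded density. Bandwidths vary over the usual polynomial range, and bandwidth matrices have bounded condition number. If the family of rescaled kernels has metric dimension $D$, in a sense made precise below, the order of the benchmark can be beaten if and only if $k\le D$. The Gaussian kernel with $p$ free bandwidth parameters has $D=p$, the univariate uniform kernel has $D=2$, and every $D>1$ occurs for some univariate Hölder kernel. For $k<D$ an explicit selector attains, in probability, the rate of a fourth order method. With one covariate we obtain two finer results. For the uniform kernel and $k=2$, the best mean error has exact order $n^{-4/5}/\log n$, and the exponent of the best realized error converges in law to $8/\{5(1+U)\}$, with $U$ uniform on $[0,1]$. For $k>D$, the limiting fraction of the MASE that can be saved has exact order $k^{-D/(2D-1)}$.

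**Keywords** Bandwidth selection · Statistical matching · Lower bounds · Hitting probabilities · Recurrence and transience

**Mathematics Subject Classification** 62G08 · 62G20 · 60G15

## 1 Introduction

Much is known about how accurately an optimal bandwidth can be estimated; see Härdle et al. (1988), Hall and Marron (1991) and Fan and Marron (1992). In that literature the loss is averaged over a whole curve. Realized and expected losses are then equivalent, uniformly in the bandwidth (Marron and Härdle 1986), so that to first order no selector beats the best deterministic bandwidth.

Prediction and matching lead to a different loss. One fits a regression in a source sample and needs its values only at the covariates of a target sample. Barbeito et al. (2022), henceforth BCS, choose one global bandwidth for this purpose. They minimize a closed-form bootstrap estimate of the MASE, conditional on the target covariates; Galdo et al. (2008) had earlier proposed weighted cross-validation. BCS select a separate bandwidth in each cell of a cross-classification, and their simulations suggest that the target sample size has little influence. With one covariate and $n$ source observations, their benchmark has order $n^{-4/5}$.

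We ask how far any global bandwidth can improve on this benchmark when the estimator and the kernel are left unchanged. Minimax theory under covariate shift, such as that of Zamolodtchikov (2026), does not answer this question, since it allows arbitrary estimators. We find a critical target sample size, which depends on the number of bandwidth parameters and on the roughness of the kernel. Up to this size the order of the benchmark can be beaten. Above it, even an oracle who knows the regression function can only improve the constant.

The reason is geometric. As the bandwidth varies, the errors at the $k$ target points trace a random set in $\mathbb R^k$. Undersmoothing moves a typical point of this set away from the origin, but a selector needs only one point close to it. Thus the problem is one of recurrence or transience.

The closest statistical work we know of concerns a separate bandwidth for each point. Krieger and Pickands (1981) and Abramson (1982) treat a density estimate at a point as a process in the bandwidth, on compact ranges of the optimal order. Hazelton (1998) and Sain and Scott (2002) gain rate where the deterministic bias has a zero, and Devroye and Lugosi (2000) show that variable bandwidths cannot be tuned optimally in general. Here several points share one bandwidth, the leading bias does not vanish, and the answer depends on a growing range of scales.

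Our selector borrows the double kernel idea of Devroye (1989). The proofs adapt covering and second moment methods for hitting probabilities of Gaussian fields (see Biermé et al. 2009), and the escape estimates of Dvoretzky and Erdős (1951) and Spitzer (1958).

Section 2 gives the selector and the threshold. Section 3 computes the threshold for particular kernels, solves the critical case for the uniform kernel, and treats large target samples. Section 4 concludes. Proofs are in the Appendix.

## 2 The selection problem

### 2.1 Criterion functions and a selector

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. source sample in $\mathbb R^d\times\mathbb R$, with design density $f$, regression function $m$ and conditional variance $\sigma^2$. As in BCS we condition on the target sample. It consists of distinct points $x_1,\dots,x_k$, which stay fixed as $n\to\infty$.

To cover bandwidth matrices, fix $\kappa>1$ and a $p$-dimensional linear space $\mathcal L$ of symmetric $d\times d$ matrices that contains the identity. Let $\mathcal C$ be the cone of positive definite $H\in\mathcal L$ with condition number at most $\kappa$. For a fixed $0<a<1/(d+4)$, put
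$$h(H)=(\det H)^{1/d},\qquad \lambda=n^{-1/(d+4)},\qquad \mathcal H_n=\{H\in\mathcal C:\ n^{-(1-a)/d}\le h(H)\le n^{-a}\}.$$
The setting of BCS is $d=p=1$, where $H$ is an ordinary bandwidth.

With $K^H(u)=K(H^{-1}u)$ and $0/0=0$, define
$$\hat m_H(x)=\frac{\sum_iK^H(X_i-x)Y_i}{\sum_iK^H(X_i-x)},\qquad \mathrm{ASE}(H)=\frac1k\sum_{j=1}^k\{\hat m_H(x_j)-m(x_j)\}^2 .$$
The criterion $\mathrm{MASE}(H)$ of BCS is the expectation of this loss with $\hat m_H$ replaced by the proxy $\tilde m_H$, where
$$\tilde m_H(x)-m(x)=\frac{1}{nf(x)\det H}\sum_iK^H(X_i-x)\{Y_i-m(x)\}.$$
A *selector* is a measurable function of the data with values in $\mathcal H_n$. Every selector, even one that uses the unknown model, has loss at least
$$\mathrm{ASE}_{\min}=\inf_{H\in\mathcal H_n}\mathrm{ASE}(H).$$

This bound can be approached. Take a pilot $\check m$ with $\mathbb E\{\check m(x_j)-m(x_j)\}^2=O(n^{-8/(d+8)})$. Under the conditions below, one may use the Nadaraya–Watson estimator with a bounded, compactly supported fourth order kernel and bandwidth $n^{-1/(d+8)}$, clipped to $[-n,n]$. Let $\hat H$ minimize
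$$\frac1k\sum_j\{\hat m_H(x_j)-\check m(x_j)\}^2$$
over $\mathcal H_n$, up to a tolerance $n^{-2}$. The triangle inequality gives
$$0\le \mathrm{ASE}(\hat H)^{1/2}-\mathrm{ASE}_{\min}^{1/2}\le\Delta_n,\qquad \mathbb E\Delta_n^2=O(n^{-8/(d+8)}),\tag{1}$$
where $\Delta_n$ is $n^{-1}$ plus twice the root average squared error of the pilot.

### 2.2 Asymptotic theory

#### 2.2.1 Regularity conditions

The letters $c,C$ denote positive constants that may change between occurrences. Put $\mathcal C_1=\{H\in\mathcal C:1\le h(H)\le2\}$ and
$$\varrho(H,H')=\frac{\int K^HK^{H'}}{\|K^H\|_2\|K^{H'}\|_2}.$$
We use the following conditions on the kernel.

- **(A1)** $K$ is a symmetric density, and the class $\{K^H:H\in\mathcal C_1\}$ is pointwise measurable with an envelope $F(u)=Ce^{-c|u|}$.
- **(A2)** For all finitely supported measures $\mu$ and all $0<\eta\le1$, this class is covered by $C\eta^{-D}$ balls in $L^2(\mu)$ of radius $\eta\|F\|_{L^2(\mu)}$.
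- **(A3)** On each compact subset of $\mathcal C$, $1-\varrho(H,H')\asymp|H-H'|^{2p/D}$.

When all three hold, we say that the kernel family has *dimension* $D$. The conditions on the model are as follows.

- **(B1)** $f$ and $m$ are bounded. On disjoint balls $I_j$ centred at the $x_j$, $f$ is bounded away from zero, $f$ and $m$ have bounded derivatives up to order four, and $\sigma^2$ up to order two.
- **(B2)** Given $X$, the error $\varepsilon=Y-m(X)$ has a density bounded by $C$, and $\mathbb E(e^{c\varepsilon^2}\mid X)\le2$.
- **(B3)** For every $H\in\mathcal C$, at least one of the following leading biases is nonzero:
$$b_j(H)=\int K(u)\Big\{\tfrac12(Hu)^\top\nabla^2m(x_j)Hu+\frac{(\nabla m(x_j)^\top Hu)(\nabla f(x_j)^\top Hu)}{f(x_j)}\Big\}du .$$

For $d=1$, (B3) says that $m''+2m'f'/f$ is nonzero at some target point.

Let $v_j=\sigma(x_j)/f(x_j)^{1/2}$, and let $W_1,\dots,W_k$ be independent white noises. Define
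$$V_j(H)=b_j(H)+\frac{v_j}{\det H}\int K^H\,dW_j,\qquad \xi(H)=\frac1k\sum_jV_j(H)^2 .$$
The usual bias and variance expansions give, under (B3),
$$\lambda^{-4}\inf_{\mathcal H_n}\mathrm{MASE}\longrightarrow M_0:=\min_{H\in\mathcal C}\mathbb E\xi(H)\in(0,\infty).\tag{2}$$

#### 2.2.2 The critical target sample size

We start with the lower bound.

**Theorem 1** *Assume (A1), (A2), (B1)–(B3) and $k>D$. Then $\Xi=\inf_{H\in\mathcal C}\xi(H)$ is positive almost surely. Both $\lambda^{-4}\mathrm{ASE}_{\min}$ and $\lambda^{-4}\mathrm{ASE}(\hat H)$ converge in distribution to $\Xi$, and their means converge to $\mathbb E\Xi$.*

Hence $\lambda^4\mathbb E\Xi$ is the best asymptotic mean error of any selector, at every fixed model satisfying the conditions. Smaller target samples behave differently.

**Theorem 2** *Assume (A1)–(A3), (B1), (B2) and $k\le D$. Then $\mathbb E\,\mathrm{ASE}(\hat H)=o(\lambda^4)$. If $k<D$, then for every $\eta>0$,*
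$$\mathrm{ASE}_{\min}=O_P\big(n^{-8/(d+4)+\eta}\big),\qquad \mathrm{ASE}(\hat H)=O_P\big(n^{-8/(d+8)}\big).$$

The last rate is the minimax rate for four derivatives (Stone 1980). It is reached here with nonnegative weights and one bandwidth for all target points. Together with (2), the two theorems give the threshold.

**Corollary 1** *Under (A1)–(A3) and (B1)–(B3), there is a selector with mean error $o(\inf_{\mathcal H_n}\mathrm{MASE})$ if and only if $k\le D$.*

Estimating the MASE bandwidth more accurately cannot produce this gain. If a selector $\tilde H$ satisfies $\tilde H/\lambda\to H_0\in\mathcal C$ in probability, with $H_0$ nonrandom, then Lemma 1 in the Appendix shows that $\lambda^{-4}\mathrm{ASE}(\tilde H)$ converges in distribution to $\xi(H_0)$.

## 3 Particular kernels and the size of the gain

### 3.1 Dimensions of some kernel families

**Proposition 1**

*(a) The Gaussian kernel has $D=p$. Thus $D=1$, $d$ and $d(d+1)/2$ for scalar, diagonal and full bandwidth matrices, respectively.*

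*(b) The uniform kernel on $[-1,1]^d$ with diagonal bandwidth matrices has $D=2d$.*

*(c) Let $d=1$ and let $K$ be a compactly supported symmetric density. If $K$ is Lipschitz, then $D=1$. If $K$ has bounded variation and is left-continuous on $(0,\infty)$, then (A1) and (A2) hold with $D=2$.*

*(d) Let $d=1$ and $D>1$. There are compactly supported kernels of dimension $D$ that are Hölder continuous with exponent $1/D$ and arbitrarily close to the Epanechnikov kernel in the supremum norm.*

With one covariate, two target points therefore force the rate $n^{-4/5}$ for the Gaussian and Epanechnikov kernels. Three force it for all the kernels of bounded variation in (c), and the uniform kernel shows that two do not. By (d), no fixed number suffices for all continuous kernels.

### 3.2 The uniform kernel with two target points

In this critical case the best rate of convergence is itself random.

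**Theorem 3** *Let $d=1$, $k=2$ and $K=\frac12 1_{[-1,1]}$, and assume (B1)–(B3).*

*(a) With $U$ uniform on $[0,1]$,*
$$-\frac{\log \mathrm{ASE}_{\min}}{\log n}\ \xrightarrow{\ d\ }\ \frac{8}{5(1+U)} .$$

*(b) Both $\mathbb E\,\mathrm{ASE}_{\min}$ and $\mathbb E\,\mathrm{ASE}(\hat H)$ have exact order $n^{-4/5}/\log n$.*

For example, (a) and (1) imply
$$P\{\mathrm{ASE}(\hat H)\le n^{-8/9}\log n\}\to 4/5,$$
and no selector achieves a larger limit.

### 3.3 Large target samples

Above the threshold some gain remains, and the dimension determines its order. For $d=1$, write $b_j=b_j(1)$.

**Theorem 4** *Let $d=1$ and $k>D$, and assume (A1)–(A3) and (B1)–(B3). Suppose that $|b_j|\le\Lambda$, $\Lambda^{-1}\le v_j\le\Lambda$ and $k^{-1}\sum_jb_j^2\ge\Lambda^{-1}$. Then, with constants depending only on $K$ and $\Lambda$,*
$$c\,k^{-D/(2D-1)}\le 1-\lim_{n\to\infty}\frac{\mathbb E\,\mathrm{ASE}_{\min}}{\inf_{\mathcal H_n}\mathrm{MASE}}\le C\,k^{-D/(2D-1)} .$$
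*The same holds with $\mathrm{ASE}(\hat H)$ in place of $\mathrm{ASE}_{\min}$.*

The fraction saved has order $1/k$ for the Gaussian kernel used by BCS, and order $k^{-2/3}$ for the uniform kernel.

## 4 Conclusions and discussion

Under our conditions, the MASE benchmark has the best possible order exactly when the target sample size exceeds the dimension of the kernel family. With one covariate its constant can still be improved beyond that size, by a fraction that vanishes as the target sample grows. This supports the criterion of BCS for large target samples and shows what it misses for small ones.

The selector $\hat H$ serves to show that the bounds are attainable. We do not claim that it improves on its pilot or is cheap to compute, and we have not studied it in finite samples.

Three extensions remain open. The first is to let $k$ grow with $n$, since Theorem 4 takes $n\to\infty$ first. The second is the exact order of the mean error for $k\le D$, outside the case of Theorem 3. The third is to allow discrete responses, which (B2) excludes.

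## Appendix

### A Auxiliary results

We use four known facts.

- **(F1)** If independent real variables have densities bounded by $M$, a linear combination with coefficient vector $w$ has density at most $\sqrt2M/|w|$ (Rudelson and Vershynin 2015).
- **(F2)** Let $S$ be a sum of independent centred vectors in $\mathbb R^l$, each of norm at most $\beta$, and let $G$ be centred Gaussian with the same covariance. For every Borel set $A$ with $\delta$-neighbourhood $A^\delta$, we have $P(S\in A)\le P(G\in A^\delta)+C_le^{-c_l\delta/\beta}$. The same holds with $S$ and $G$ exchanged (Zaitsev 1987).
- **(F3)** For $q>2$, independent centred variables $\zeta_i$ can be coupled with independent centred normal variables $\zeta_i'$ of the same variances so that $\mathbb E\max_l|\sum_{i\le l}(\zeta_i-\zeta_i')|^q\le C_q\sum_i\mathbb E|\zeta_i|^q$ (Sakhanenko 1985).
- **(F4)** Planar Brownian motion started at $z$, with $r<|z|<R$, reaches radius $R$ before radius $r$ with probability $\log(|z|/r)/\log(R/r)$. Its mean exit time from the disc of radius $R$ is at most $R^2/2$.

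Call an event *negligible* if its probability is $O(n^{-c})$ for some $c>0$. Split $\mathcal H_n$ into *blocks* $\mathcal H_n\cap h\mathcal C_1$, where $h=2^ln^{-(1-a)/d}$ and $l\ge0$. Put
$$S_j(H)=\sum_{i:X_i\in I_j}K^H(X_i-x_j)\{Y_i-m(x_j)\},\qquad e_j(H)=\frac{S_j(H)}{nf(x_j)\det H}.$$
We write $S$, $e$ and $V$ for the corresponding vectors in $\mathbb R^k$. Infima involving $e$ are restricted to $\mathcal H_n$.

**Lemma 1** *Assume (A1), (A2), (B1) and (B2).*

*(a) Outside a negligible event, $|\hat m_H(x_j)-m(x_j)-e_j(H)|\le Cn^{-c}|e_j(H)|+n^{-2}$ for all $j$ and all $H\in\mathcal H_n$.*

*(b) The process $\lambda^{-2}e(\lambda H)$ converges weakly, in the supremum norm on compact subsets of $\mathcal C$, to the continuous process $V(H)$.*

*(c) $\mathbb E\,\mathrm{ASE}_{\min}^2\le C\lambda^8$.*

*(d) Under (B3), for large $n$ and all $T\ge1$,*
$$P\Big(\inf_{h(H)\ge T\lambda}|e(H)|\le cT^2\lambda^2\Big)\le CT^{-(d+4)/2}.$$

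*Proof* Let $\hat f_H$ be the kernel density estimator. By (A2) and the uniform entropy maximal inequality (van der Vaart and Wellner 1996, Theorem 2.14.1), on the block of scale $h$,
$$\mathbb E\sup|e_j(H)-\mathbb Ee_j(H)|+\mathbb E\sup|\hat f_H(x_j)-\mathbb E\hat f_H(x_j)|\le C(nh^d)^{-1/2}.\tag{3}$$
These bounds sum to $O(n^{-a/2})$, and $\hat f_H(x_j)$ has bias $O(h^2)$. So $\hat f_H(x_j)/f(x_j)=1+O(n^{-c})$ uniformly, outside a negligible event. Now $\hat m_H-m=(\tilde m_H-m)f/\hat f_H$, and observations outside $I_j$ have kernel weight at most $Ce^{-cn^a}$. This proves (a).

The covariances in (b) converge by a change of variables, and the means converge because $\mathbb Ee_j(H)=b_j(H)+O(h^3)$. Condition (B2) gives the Lindeberg condition, (A2) gives the entropy condition, and $H\mapsto K^H$ is continuous in $L^2$. Hence (b) follows from the central limit theorem for changing classes (ibid., Theorem 2.11.22).

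For (c), bound $\mathrm{ASE}_{\min}$ by the loss at $H=\lambda I$. Where $\hat f_H(x_j)\ge f(x_j)/2$ for all $j$, apply Rosenthal's inequality to the proxy. The complement has probability at most $C\exp(-cn\lambda^d)$, and there we use $|\hat m_H|\le\max_i|Y_i|$.

Finally, (B3) and compactness give $|\mathbb Ee(H)|\ge 2c\,h(H)^2$. By (3), a deviation larger than $c\,h(H)^2$ occurs on the block of scale $h$ with probability at most $C(h/\lambda)^{-(d+4)/2}$. Summing over $h\ge T\lambda/2$ proves (d). ∎

**Lemma 2** *Assume (A1), (A2), (B1), (B2) and $k>D$. For $R>0$ and $0<\tau\le T$,*
$$\limsup_nP\Big(\inf_{h(H)\le\tau\lambda}|e(H)|\le R\lambda^2\Big)\le C_T(R^2\tau^d)^{(k-D)/4}.$$

*Proof* For $X_i\in I_j$, put $U_i=X_i-x_j$ and $R_i=Y_i-m(x_j)$. Let $\mathcal F$ record, for each $i$, the ball containing $X_i$, if any, and the unordered pair $\{U_i,-U_i\}$. The kernel weights are $\mathcal F$-measurable. Given $\mathcal F$, the $R_i$ are independent and uniformly sub-Gaussian, with uniformly bounded densities. Averaging over the two signs gives $|\mathbb E(R_i\mid\mathcal F)|\le C|U_i|^2$.

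By Bernstein's inequality at dyadic radii and the proof of Lemma 1, the following bounds hold outside a negligible event in $\mathcal F$:
$$\#\{i:|U_i|\le r\}\le Cnr^d\quad(r\ge n^{-(1-a)/d}),\qquad \sum_{i:X_i\in I_j}K^H(U_i)\ge cn\det H\quad(H\in\mathcal H_n).\tag{4}$$
Condition on $\mathcal F$, assume (4), and fix a block of scale $h$. Put $N=nh^d$ and $w_i=1+|U_i|/h$. Then $\sum_iw_i^{-d-1}\le CN$. Consequently the measure
$$\mu=N^{-1}\sum_iw_i^{d+5}\delta_{U_i/h}$$
satisfies $\|F\|_{L^2(\mu)}\le C$. By (A2), the block has covering numbers at most $C\eta^{-D}$ in the pseudometric $\pi(H,H')=\|K^{H/h}-K^{H'/h}\|_{L^2(\mu)}$.

Write $N^{-1/2}S=G+g$, where $g$ is the conditional mean. The process $G$ has sub-Gaussian increments with respect to $C\pi$. For $h\le T\lambda$, the Cauchy–Schwarz inequality gives
$$|g(H)-g(H')|\le CN^{1/2}h^2\,\pi(H,H')\Big(N^{-1}\sum_iw_i^{-d-1}\Big)^{1/2}\le C_T\,\pi(H,H').$$

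Consider next the weights $K_i=K^H(U_i)$ in one ball. Hölder's inequality gives $\sum K_i\le(\sum K_i^2)^{1/3}(\sum K_i^{1/2})^{2/3}$. Since $\sum K_i^{1/2}\le CN$, (4) yields $\sum K_i^2\ge cN$. The coordinates of $G(H)$ are independent, so by (F1) its density on $\mathbb R^k$ is bounded by a constant.

For $0<r<1$, take an $\eta$-net of the block with $\eta=r^{1+(k-D)/(2D)}$. The probability that $|G+g|\le(2+C_T)r$ at some net point is at most
$$C_T\,r^k\eta^{-D}=C_T\,r^{(k-D)/2}.$$
By Dudley's entropy bound, the oscillation of $G$ on an $\eta$-ball has sub-Gaussian norm at most $C\eta\{1+\log(1/\eta)\}^{1/2}$. The probability that any of these oscillations exceeds $r$ is therefore $O(r^k)$. Hence
$$P\Big(\inf_{\text{block}}|G+g|\le r\,\Big|\,\mathcal F\Big)\le C_T\,r^{(k-D)/2},$$
which is trivial for $r\ge1$. The inequality $|e(H)|\le R\lambda^2$ implies $|G+g|\le CR(h/\lambda)^{d/2}$. Summing over the dyadic scales $h\le\tau\lambda$ completes the proof. ∎

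### B Proof of Theorem 1

By Lemma 1(b), the infimum of $\lambda^{-2}|e(\lambda H)|$ over $\tau\le h(H)\le1/\tau$ converges in distribution to the corresponding infimum of $|V|$. It is bounded by the tight value at $H=I$.

By Lemmas 1(d) and 2, the infimum over the remaining bandwidths exceeds any given constant with probability arbitrarily close to one, for small $\tau$ and large $n$. The bounds of these two lemmas pass to $V$, by the portmanteau theorem on increasing compact sets. Letting $\tau\to0$ and using Lemma 1(a), we find that $\lambda^{-4}\mathrm{ASE}_{\min}$ converges in distribution to $\Xi$.

Taking $\tau=T$ and $R\to0$ in Lemma 2 shows that $\inf_{h(H)\le T}|V(H)|>0$ almost surely. Letting $T\to\infty$ in Lemma 1(d) then gives $\Xi>0$. Lemma 1(c) gives convergence of the means, and (1) transfers both conclusions to $\hat H$. ∎

### C Proof of Theorem 2

Put $s(H)=\log\{\lambda/h(H)\}$, $s_0=(\log n)^{1/4}$ and $s_1=(\log n)^{1/2}$. We use only bandwidths with $s_0\le s(H)\le s_1$, which belong to $\mathcal H_n$ for large $n$. Set $\epsilon_n=e^{-s_0}$ if $k=D$. If $k<D$, set $\epsilon_n=\lambda^{2-\eta}$ with $0<\eta<1$. Define
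$$Z_j(H)=\frac{S_j(H)}{\{nf(x_j)\}^{1/2}\sigma(x_j)\|K^H\|_2},\qquad r_H=\epsilon_ne^{-ds(H)/2},$$
and let $A_H=\{|Z(H)|\le r_H\}$ and $q_H=P(A_H)$. On $A_H$ we have $|e(H)|\le C\epsilon_n\lambda^2$. By Lemma 1(a), (c) and (1), it suffices to show that some $A_H$ occurs with probability tending to one.

*One and two bandwidths.* In $Z_j$, discard the observations with $|X_i-x_j|>\lambda^{1/2}$ or $|Y_i|>\log n$. The resulting change is smaller than every power of $1/n$, except with a probability that is also smaller than every power.

Let $\Sigma_n$ be the covariance matrix of the truncated vector $(Z(H),Z(H'))$. With $\varrho=\varrho(H,H')$, put
$$\Sigma=\begin{pmatrix}I&\varrho I\\ \varrho I&I\end{pmatrix}.$$
Uniformly in $H$, $H'$ and unit vectors $z\in\mathbb R^{2k}$,
$$z^\top\Sigma_nz=(1+o(1))\,z^\top\Sigma z+O(n^{-3}).\tag{5}$$
To see this, note that $z^\top\Sigma z=\sum_j\|z_jK^H/\|K^H\|_2+z_{k+j}K^{H'}/\|K^{H'}\|_2\|_2^2$. On the retained neighbourhood of $x_j$, the truncated conditional second moment of $Y-m(x_j)$, multiplied by $f$, equals $(1+o(1))\sigma^2(x_j)f(x_j)$. This gives (5) for the sum of the second moments of the summands. Their squared means are of smaller order by the Cauchy–Schwarz inequality, since the neighbourhoods have probability $o(1)$.

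Also, $|\mathbb EZ(H)|\le Ce^{-(d+4)s_0/2}\to0$. The centred truncated summands are bounded by $\beta=\lambda^2n^{o(1)}$. Apply (F2) with $\delta=\beta\log^2n=o(\inf_Hr_H)$. With $\omega_k$ the volume of the unit ball, we obtain
$$q_H=(1+o(1))(2\pi)^{-k/2}\omega_kr_H^k\ge n^{-k/2}.$$
If $1-\varrho\ge n^{-2}$, then (5) gives $\det\Sigma_n\ge(1-o(1))(1-\varrho^2)^k$. Bounding the Gaussian density by its maximum yields
$$\frac{P(A_H\cap A_{H'})}{q_Hq_{H'}}\le(1+o(1))(1-\varrho^2)^{-k/2}.\tag{6}$$
The left side is always at most $1/q_H\le n^{k/2}$, so (6) also holds when $1-\varrho<n^{-2}$.

*Second moment.* The measure $d\nu=h(H)^{-p}dH$ on $\mathcal C$ is invariant under scaling. Normalize it so that its image under $s$ is Lebesgue measure, and put
$$Q=\int_{s_0\le s(H)\le s_1}\frac{1_{A_H}}{s(H)\,q_H}\,d\nu(H),\qquad \mathbb EQ=\log(s_1/s_0)\to\infty .$$

Let $\psi=(1-\varrho^2)^{-k/2}-1$. Since $K$ is a bounded density, $0\le\varrho\le Ce^{-d|s(H)-s(H')|/2}$. Thus $\psi$ decays exponentially once the two scales differ by a large constant factor. At comparable scales, (A3) gives $\psi\le C\{|H-H'|/h(H)\}^{-kp/D}$. Therefore
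$$J(H):=\int\min(\psi,q_H^{-1})\,d\nu(H')\le C+C\int_0^1\min(u^{-kp/D},q_H^{-1})\,u^{p-1}du .$$
This is bounded if $k<D$. If $k=D$, it is at most $C\log(1/q_H)\le Cs(H)$.

Order each pair so that $s(H)\le s(H')$. Then (6) and the bound $1/q_H$ give
$$\mathbb EQ^2\le(1+o(1))\Big\{(\mathbb EQ)^2+2\int_{s_0\le s(H)\le s_1}\frac{J(H)}{s(H)^2}\,d\nu(H)\Big\}\le(1+o(1))\{(\mathbb EQ)^2+C\,\mathbb EQ\}.$$
Hence $P(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2\to1$. ∎

### D Proof of Proposition 1

(a) On $\mathcal C_1$ we have $|K^H-K^{H'}|\le C|H-H'|F$, which gives (A2) with $D=p$. The map $H\mapsto K^H/\|K^H\|_2$ is smooth and injective. In the coordinates $A=H^{-2}$, its derivative in a direction $\dot A\ne0$ is a nonzero multiple of $(u^\top\dot Au+\text{const})K^H(u)$, and so is not zero. The map is therefore bi-Lipschitz on compact sets, which is (A3).

(b) Here $\varrho=\prod_i\{\min(H_{ii},H'_{ii})/\max(H_{ii},H'_{ii})\}^{1/2}$, so (A3) holds with $D=2d$. Restrict $\mu$ to a bounded set containing all the supports; its mass is then at most $C\|F\|_{L^2(\mu)}^2$. For each coordinate, divide the range of $t\mapsto\mu(|u_i|\le t)$ into $O(\eta^{-2})$ equal intervals. The product partition proves (A2).

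(c) A compactly supported kernel with Hölder exponent $\alpha\le1$ satisfies $|K^t-K^{t'}|\le C|t-t'|^\alpha F$. This gives (A2) and the upper bound in (A3), with $D=1/\alpha$.

Put $\varphi(y)=e^{y/2}K(e^y)$ and $\delta(s)=\|\varphi(\cdot-s)-\varphi\|_2$. Then $1-\varrho(t,t')$ is a constant multiple of $\delta(\log(t/t'))^2$. The function $\delta$ is continuous, subadditive and positive away from zero. Hence $\delta(s)\ge c|s|$ on bounded sets, which settles the Lipschitz case.

For bounded variation, let $\Gamma(t)$ be the integral with respect to $\mu(du)$ of the variation of $K(u/\cdot)$ on $[1,t]$. Then $\Gamma(2)\le C\|F\|^2_{L^2(\mu)}$ and $\|K^t-K^{t'}\|_{L^2(\mu)}^2\le C|\Gamma(t)-\Gamma(t')|$. Dividing the range of $\Gamma$ into $O(\eta^{-2})$ equal intervals gives (A2).

(d) Let $\alpha=1/D$, and let $\chi\ge0$ be a nonzero smooth function supported in $(-2,-1)$. With $K_0$ the Epanechnikov kernel and $\epsilon>0$ small, define the density
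$$K(u)\propto K_0(u)+\epsilon|u|^{-1/2}g(\log|u|),\qquad g(y)=\chi(y)\sum_{l\ge0}2^{-l\alpha}\cos(2^ly).$$
The Weierstrass series has Hölder exponent $\alpha$, so only the lower bound in (A3) remains. The Fourier transform satisfies $\hat g(2^l)=2^{-l\alpha-1}\int\chi+O(2^{-l})$. For small $s>0$, choose $l$ with $1\le2^ls<2$. Since the supports are bounded,
$$\|g(\cdot-s)-g\|_2\ge c\,|e^{-i2^ls}-1|\,|\hat g(2^l)|\ge cs^\alpha .$$
The contribution of $K_0$ to $\delta(s)$ is $O(s)$, so $\delta(s)\ge cs^\alpha$ for small $s$. Continuity and positivity of $\delta$ extend this to bounded sets. ∎

### E Proof of Theorem 3

Use the time scale $u=nh$ and put $N(u)=2S(u/n)\in\mathbb R^2$. Then $|e(u/n)|\asymp|N(u)|/u$.

*Small windows.* Condition on $\mathcal F$ and assume (4), whose proof did not use $k>D$. On $[u,2u]$ the path $N$ takes at most $Cu$ values. By (F1), each has a planar density at most $C/u$. Summing over dyadic intervals gives
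$$P\{|N(u)|\le ru\text{ for some }u\in[n^a,u_0]\}\le Cr^2u_0^2+O(n^{-c}).\tag{7}$$

*Gaussian approximation.* Let $u_1=n^{4/5}\log n$. Replace the observations within distance $u_1/n$ of a target point by a Poisson process with the same intensity. By the Poisson approximation of the binomial law, this costs $O(u_1/n)$ in total variation.

The two coordinates of $N$ are now independent and have independent increments. Their means are $\beta_j(u)$ and their variances are $\int_0^u\alpha_j^2$, where
$$\beta_j'(u)=\sum_\pm\{m(x_j\pm u/n)-m(x_j)\}f(x_j\pm u/n)=O(u^2/n^2),$$
$$\alpha_j^2(u)=\sum_\pm\mathbb E[\{Y-m(x_j)\}^2\mid X=x_j\pm u/n]\,f(x_j\pm u/n).$$
In particular, $\alpha_j\asymp1$ and $\alpha_j'=O(1/n)$.

Increments and oscillations over unit intervals have bounded moments of all orders. Apply (F3) with large $q$. For each $\epsilon>0$ we obtain a planar Brownian motion $B$ such that, outside a negligible event,
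$$\sup_{u\le u_1}|N(u)-G(u)|\le n^\epsilon,\qquad G_j(u)=\beta_j(u)+\int_0^u\alpha_j\,dB_j.\tag{8}$$

*Part (a).* We first claim that, for $0<\theta<4/5<\gamma$ and fixed $T,A>0$,
$$P\{|G(u)|\le An^{-\gamma/2}u\text{ for some }u\in[n^\theta,Tn^{4/5}]\}\to\frac{4/5-\theta}{\gamma-\theta}.\tag{9}$$

Suppose first that $G$ is replaced by $B$. By time inversion, the event becomes a visit to the disc of radius $An^{-\gamma/2}$ during $[n^{-4/5}/T,n^{-\theta}]$. The initial radius is $n^{-2/5+o_P(1)}$. For small $\eta>0$, with probability tending to one, the motion reaches radius $n^{-\theta/2-\eta}$ in this period and does not reach radius $n^{-\theta/2+\eta}$. Applying (F4) with these outer radii and letting $\eta\to0$ gives (9) for $B$. The same argument gives the limit zero for the range $u\in[\tau n^{4/5},Tn^{4/5}]$, for each $\tau>0$.

Now put $\tilde G_j=G_j/\alpha_j$, so that $|\tilde G|\asymp|G|$ and
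$$d\tilde G_j=dB_j+(\beta_j'/\alpha_j-\alpha_j'G_j/\alpha_j^2)\,du .$$
By Girsanov's theorem, the law of $\tilde G$ on $[0,tn^{4/5}]$ has relative entropy at most $Ct^5+o(1)$ with respect to Wiener measure. For $t=\tau$, Pinsker's inequality transfers the Brownian limit with error $O(\tau^{5/2})$. For $t=T$, bounded relative entropy preserves probabilities that tend to zero. Letting $\tau\to0$ proves (9).

Fix $\gamma\in(4/5,8/5)$ and $r=n^{-\gamma/2}$. Consider the event that $|N(u)|\le ru$ for some admissible $u$.

- For a lower bound on its probability, use (8) and (9) with $\theta=\gamma/2+2\epsilon$ and $A=1/2$.
- For an upper bound, take $\theta=\gamma/2-\epsilon$. The range $u\le n^\theta$ is removed by (7), and the range $u\ge Tn^{4/5}$ contributes at most $CT^{-5/2}$ by Lemma 1(d). In between, the event implies $|G(u)|\le2n^{-(\gamma-4\epsilon)/2}u$, so (9) applies.

Letting $\epsilon\to0$ and $T\to\infty$, we find that the probability tends to $8/(5\gamma)-1$. This limit is continuous in $\gamma$, so constant factors in $r$ do not affect it. By Lemma 1(a),
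$$P(\mathrm{ASE}_{\min}\le n^{-\gamma})\to\frac8{5\gamma}-1=P\Big\{\frac8{5(1+U)}\ge\gamma\Big\}.$$

*Part (b).* Take $\epsilon=1/100$ and put $v=n^{4/5}/u$. The process $B^*(v)=n^{2/5}B(u)/u$ is a planar Brownian motion. Integration by parts bounds $|\int_0^u\{\alpha_j-\alpha_j(0)\}dB_j|$ by $C(u/n)\max_{[0,u_1]}|B|$. Expanding $\beta_j$ in (8) therefore gives, outside a negligible event and for $v\ge1/\log n$,
$$\Big(\frac{n^{2/5}N_j(u)}{u\,\alpha_j(0)}\Big)_{j=1,2}=B^*(v)+b^*v^{-2}+O(n^{-1/10}+vn^{\epsilon-2/5}).\tag{10}$$
The fixed vector $b^*$ is nonzero by (B3). By Lemma 1(c), negligible events contribute $o(1/\log n)$ to the mean of $n^{4/5}\mathrm{ASE}_{\min}$.

For the upper bound it suffices to prove $\mathbb E\zeta^2\le C/\log n$, where
$$\zeta=\inf_{1\le v\le n^{1/4}}|B^*(v)+b^*v^{-2}|.$$
Let $1/\log n\le r\le\log n$ and $v_r=\max\{1,(2|b^*|/r)^{1/2}\}$. If $\zeta>r$, then $B^*$ avoids the disc of radius $r/2$ during $[v_r,n^{1/4}]$. By (F4) with outer radius $n^{1/10}$,
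$$P(\zeta>r)\le\frac{C\,\mathbb E\log^+(2|B^*(v_r)|/r)}{\log n}+O(n^{-1/20}).$$
The numerator is integrable against $r\,dr$ on $(0,\infty)$. The remaining values of $r$ contribute $o(1/\log n)$ to $\int2rP(\zeta>r)\,dr$, because $\zeta\le|B^*(1)|+|b^*|$. This proves the upper bound.

For the lower bound, put $R=1+|b^*|$ and require three successive events.

1. On $[0,1]$, $B^*$ stays within $|b^*|/2$ of the path $3Rv\,b^*/|b^*|$. This has a fixed positive probability.
2. It then reaches radius $n^{1/10}$ before radius $R$. This has conditional probability at least $c/\log n$.
3. It then reaches radius $n$ before radius $n^{1/20}$. This has conditional probability $1/19$.

Outside a negligible event, the second stage ends before time $n^{1/4}$ and the third ends after time $n^{1/2}$. The vector in (10) then stays bounded away from zero for $1/\log n\le v\le n^{2/5+\epsilon}$. Larger $v$ are covered by (7) with $r=n^{-2/5}$. Smaller $v$ are covered by Lemma 1(d), with failure probability $O((\log n)^{-5/2})$. Thus
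$$P(\mathrm{ASE}_{\min}\ge cn^{-4/5})\ge c/\log n .$$
The assertion for $\hat H$ follows from (1). ∎

### F Proof of Theorem 4

Write $V_j(t)=b_jt^2+v_jZ_j(t)$, where the $Z_j$ are i.i.d. processes whose law depends only on $K$. The function $M(t)=\mathbb E\xi(t)$ has its minimizer $t_0$ in a fixed compact subset of $(0,\infty)$. On compact sets, $M(t)-M_0\asymp(t-t_0)^2$, and $M_0\asymp1$. By Theorem 1 and (2), we must show that
$$\mathbb E\sup_t\{\xi(t_0)-\xi(t)\}\asymp\delta_k^2,\qquad \delta_k=k^{-D/\{2(2D-1)\}}.$$
Put $\Delta(t)=\xi(t)-\xi(t_0)-M(t)+M_0$. Note that $\delta_k^2=k^{-1/2}\delta_k^{1/D}$, and that $D\ge1$ by the subadditivity argument in Appendix D.

*Lower bound.* Let $t=t_0+\delta$ with $0<\delta\le1$. The linear and quadratic Gaussian parts of $\Delta(t)$ are uncorrelated. Keeping only the latter and using (A3),
$$k\operatorname{Var}\Delta(t)\ge c\,\mathbb E\{Z_1(t)-Z_1(t_0)\}^2\,\mathbb E\{Z_1(t)+Z_1(t_0)\}^2\ge c\delta^{2/D}.$$
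The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent. Hence
$$\mathbb E\{\xi(t_0)-\xi(t)\}_+\ge\tfrac12\mathbb E|\Delta(t)|-C\delta^2\ge ck^{-1/2}\delta^{1/D}-C\delta^2 .$$
Choose $\delta$ to be a small multiple of $\delta_k$.

*Upper bound.* We first restrict $t$ to a compact set. Let $k_0=\lfloor D\rfloor+1$. Lemma 2, applied to $k_0$ target points and passed to the limit, shows that $\inf_{t\le\tau}\sum_{j\le k_0}Z_j(t)^2\to\infty$ in probability as $\tau\to0$. Form $\lfloor k/k_0\rfloor$ disjoint groups of $k_0$ coordinates. For small fixed $\tau$, Hoeffding's inequality over these groups gives $\inf_{t\le\tau}\xi(t)>M_0+1$, except with probability $Ce^{-ck}$.

The same conclusion holds for $t\ge1/\tau$. Indeed, a fixed fraction of the $|b_j|$ exceed a positive constant, and $\sup_{t\ge1}|Z_j(t)|<\infty$ almost surely by scaling. Also, $P\{\xi(t_0)>M_0+1\}\le Ck^{-2}$. By the Cauchy–Schwarz inequality, values $t\notin[\tau,1/\tau]$ add at most $C/k\le C\delta_k^2$ to the expected supremum.

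On $[\tau,1/\tau]$, condition (A3) and the Marcinkiewicz–Zygmund inequality give
$$\|\Delta(t)-\Delta(t')\|_{L^q}\le C_qk^{-1/2}|t-t'|^{1/D}.$$
Fix $q>\max(2,D)$. By Kolmogorov's chaining bound, the supremum $X_l$ of $|\Delta|$ over $|t-t_0|\le2^l\delta_k$ has $L^q$ norm at most $C2^{l/D}\delta_k^2$. Using $(x-y)_+\le x^q/y^{q-1}$ on successive shells, the expected supremum over $[\tau,1/\tau]$ is at most
$$\mathbb EX_0+\sum_{l\ge1}\mathbb E(X_l-c4^l\delta_k^2)_+\le C\delta_k^2\Big(1+\sum_{l\ge1}2^{lq/D-2l(q-1)}\Big)\le C\delta_k^2 .\qquad∎$$

## References

Abramson IS (1982) Arbitrariness of the pilot estimator in adaptive kernel methods. J Multivar Anal 12:562–567

Barbeito I, Cao R, Sperlich S (2022) Bandwidth selection for statistical matching and prediction. TEST. https://doi.org/10.1007/s11749-022-00838-7

Biermé H, Lacaux C, Xiao Y (2009) Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. Bull Lond Math Soc 41:253–273

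Devroye L (1989) The double kernel method in density estimation. Ann Inst Henri Poincaré Probab Stat 25:533–580

Devroye L, Lugosi G (2000) Variable kernel estimates: on the impossibility of tuning the parameters. In: High dimensional probability II. Birkhäuser, Boston

Dvoretzky A, Erdős P (1951) Some problems on random walk in space. In: Proceedings of the second Berkeley symposium on mathematical statistics and probability, pp 353–367

Fan J, Marron JS (1992) Best possible constant for bandwidth selection. Ann Stat 20:2057–2070

Galdo JC, Smith J, Black D (2008) Bandwidth selection and the estimation of treatment effects with unbalanced data. Ann Écon Stat 91–92:189–216

Hall P, Marron JS (1991) Lower bounds for bandwidth selection in density estimation. Probab Theory Relat Fields 90:149–173

Härdle W, Hall P, Marron JS (1988) How far are automatically chosen regression smoothing parameters from their optimum? J Am Stat Assoc 83:86–95

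Hazelton ML (1998) Bias annihilating bandwidths for kernel density estimation at a point. Stat Probab Lett 38:305–309

Krieger AM, Pickands J (1981) Weak convergence and efficient density estimation at a point. Ann Stat 9:1066–1078

Marron JS, Härdle W (1986) Random approximations to some measures of accuracy in nonparametric curve estimation. J Multivar Anal 20:91–113

Rudelson M, Vershynin R (2015) Small ball probabilities for linear images of high-dimensional distributions. Int Math Res Not 2015:9594–9617

Sain SR, Scott DW (2002) Zero-bias locally adaptive density estimators. Scand J Stat 29:441–460

Sakhanenko AI (1985) Estimates in the invariance principle (in Russian). Trudy Inst Mat (Novosibirsk) 5:27–44

Spitzer F (1958) Some theorems concerning 2-dimensional Brownian motion. Trans Am Math Soc 87:187–197

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348–1360

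van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York

Zaitsev AYu (1987) On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab Theory Relat Fields 74:535–566

Zamolodtchikov P (2026) A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897
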